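\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\T}{{\cal T}}
\newcommand{\B}{{\cal B}}
\newcommand{\G}{{\cal G}}
\newcommand{\N}{\mathbb N}

\title{All--instances termination of single-head Standard Chase is $\Pi^0_2$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{headings}

\begin{abstract}
We prove that it is $\Pi^0_2$-complete to decide, for a set of single-head Tuple Generating Dependencies, whether Standard Chase terminates on every database and for every order of execution. One ternary relation suffices. This refutes, also for single-head rules, the conjecture of Gogacz and Marcinkowski that the problem is recursively enumerable.

We also classify all other signatures for single-head Standard Chase. When all arities are at most two, the problem is r.e.-complete if there are at least two binary relations, and decidable otherwise.

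For Oblivious and Semi-Oblivious Chase we show that all--instances termination is undecidable already over two binary relations, or over one ternary relation, for sets of single-head rules only one of which is existential.
\end{abstract}

\section{Introduction}

The chase extends a database, one step at a time, until a given set of constraints is satisfied. It was introduced for testing implication of dependencies [MMS79], and it is the basic tool of data exchange [FKMP05] and of query answering under ontologies.

In this paper a {\bf program} is a finite set of single-head Tuple Generating Dependencies (TGDs). These are rules
$$\Phi(\bar x,\bar y)\Rightarrow\exists\bar z\;\Psi(\bar x,\bar z)$$
whose body $\Phi$ is a conjunction of atoms and whose head $\Psi$ is one atom. There are no constants and no equality. A rule is a \emph{Datalog} rule if $\bar z$ is empty, and is \emph{existential} otherwise. To apply a rule to a match $\Phi(\bar a,\bar b)$ is to add the atom $\Psi(\bar a,\bar c)$, where $\bar c$ are new elements, called \emph{nulls}.

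Oblivious Chase applies each rule once to every match, and Semi-Oblivious Chase applies it once for every $\bar a$ that extends to a match. Standard (or restricted) Chase may apply it only while $\exists\bar z\,\Psi(\bar a,\bar z)$ is false, so here the order of steps matters. A \emph{derivation} is a sequence of Standard Chase steps starting from a finite database. Standard Chase \emph{terminates on all instances} if no database has an infinite derivation. Many authors count only fair derivations, which leave no rule violated forever. For us this makes no difference: if a single-head program has an infinite derivation from a database, then it has an infinite fair one [GMP20, Theorem 4.1].\smallskip

Gogacz and Marcinkowski [GM14] proved that all--instances termination is r.e.-hard, in all three variants, for single-head TGDs over ternary signatures. Their signature grows with the encoded machine. Bednarczyk, Ferens and Ostropolski-Nalewaja [BFO20] lowered the arity to two for Oblivious Chase; their statement puts no bound on the number of relations. Larroque and Manière [LM26] showed that undecidability persists in a class of multi-head programs with decidable query answering.

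For the two oblivious variants the problem is r.e.\ [M09]. It was conjectured in [GM14] that the same holds for Standard Chase, and Appendix D of that paper raises the possibility that this is true for single-head rules only. For multi-head rules the conjecture is indeed false: Carral, Gerlach, Larroque and Thomazo [CGLT25] proved that termination of all fair derivations is $\Pi^1_1$-complete. Their lower bound, like an earlier one in [CLMT22], comes from fairness, and so does not transfer to single-head rules. The $\Pi^0_2$ lower bounds of Grahne and Onet ([GO13], see the account in [CGLT25]) either concern the existence of \emph{some} terminating order, or need a denial constraint. As far as we know, for single-head TGDs nothing beyond the r.e.-hardness from [GM14] was known.

\subsection{Our contribution}

Fix a finite signature $\Sigma$, with relations of positive arities. In each theorem the input is a program over $\Sigma$. Our main result is:

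\begin{theorem}\label{t1}
If $\Sigma$ has a relation of arity at least three, then all--instances termination of Standard Chase for single-head TGDs over $\Sigma$ is $\Pi^0_2$-complete.
\end{theorem}

So no recursively enumerable sufficient condition covers all terminating programs. Nor is there a computable bound on the size of a smallest database with an infinite derivation. The proof is in Section \ref{s1}. In Section \ref{s2} we reuse a part of it to strengthen the main theorems of [GM14] and [BFO20]:

\begin{theorem}\label{t2}
If $\Sigma$ has two binary relations, or a relation of arity at least three, then all--instances termination of each of Oblivious, Semi-Oblivious and Standard Chase is r.e.-hard for single-head TGDs over $\Sigma$. This holds even for programs with only one existential rule.
\end{theorem}

\noindent{\bf Upper bounds.} In Section \ref{s3} we show that, for Standard Chase, neither assumption on $\Sigma$ can be weakened.

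\begin{theorem}\label{t3}
If all arities in $\Sigma$ are at most two, then all--instances termination of Standard Chase for single-head TGDs over $\Sigma$ is r.e. If, in addition, at most one relation is binary, then it is decidable.
\end{theorem}

The resulting classification for single-head TGDs is as follows. Unary relations may be added freely in every row.

\begin{center}
\begin{tabular}{l|c|c}
signature & ~Standard~ & ~(Semi-)Oblivious~\\ \hline
at most one binary relation & decidable & left open here\\
two or more binary relations & r.e.-complete & r.e.-complete\\
any with a relation of arity $\geq 3$~ & ~$\Pi^0_2$-complete~ & r.e.-complete
\end{tabular}
\end{center}

\section{Techniques}

Following [GM14], call an element a \emph{well of positivity} if all atoms built from it alone are true. An infinite Oblivious Chase stays infinite when the whole database is collapsed to one well, and this is why its termination problem is r.e. To prove more than r.e.-hardness, we need programs that can run forever only on large databases.\smallskip

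\noindent{\bf Flooding as a toll.} A flooding rule ([GMSV93], [GO13]) switches off an existential rule by making its head true. The emergency brake of [KMR19], used in [CGLT25], relies on fairness to ensure that such a rule is eventually applied. We cannot rely on fairness. Instead we put some of the flooded atoms into the \emph{body} of the existential rule, so that a derivation must give up some of its options in order to proceed.\smallskip

\noindent{\bf Example.} Write $L(c)$ for $R(c,c,c)$, and call such a $c$ a \emph{colour}. Read $R(x,c,z)$ as ``$z$ is a child of $x$ and has colour $c$''. Consider the rules:\smallskip

(i)~~ $R(u,c,x),\,L(c')\Rightarrow R(x,c',c')$;

(ii)~ $R(u,c,x),\,R(x,c,c),\,L(c')\Rightarrow\exists z\;R(x,c',z)$.\smallskip

A null $x$ of colour $c$ can have a child only after (i) has produced $R(x,c,c)$. From then on it cannot have a child of colour $c$. So the program terminates on databases with one colour, although it can run forever if there are two.\smallskip

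\noindent{\bf Private computations.} As in [GM14], every node of a growing chain runs its own computation along the path of its ancestors. Here the computation decides which tolls are due: for a certain set of distances, the node must flood the colours of its ancestors at those distances. If the set is finite, then finitely many colours are enough to go on forever. If it is rich enough, then no finite database has sufficiently many colours.\smallskip

\noindent{\bf Few relations.} Our computations are conjunctive grammars over a one-letter alphabet, whose power was established by Jeż and Okhotin [JO10]. They need only binary relations on a path. All these relations fit into one, with the residue of the distance telling them apart. Packing several sets of numbers into residue classes is an idea we take from [JO11].

\section{Proof of Theorem \ref{t1}}\label{s1}

\subsection{The upper bound}

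The following observation is known, see [CLMT22].

\begin{lemma}\label{koenig}
The set of pairs $(\T,D)$ such that $\T$ has no infinite derivation from $D$ is r.e.
\end{lemma}

\begin{proof}
Name the nulls in the order of their creation. The derivations from $D$ then form a computable, finitely branching tree. By K\"onig's Lemma it has no infinite branch if and only if one of its levels is empty.\qed
\end{proof}

Quantifying over $D$, we see that all--instances termination is in $\Pi^0_2$.

For the lower bound it is enough to use one ternary relation $R$. Other relations of $\Sigma$ can be ignored. A relation of higher arity can play the role of $R$ if we repeat its last argument in all rules, since database atoms of any other shape then match neither a body atom nor a head.

\subsection{The problem to be reduced}

A \emph{system} is a finite list of conditions on sets $X_1,\ldots,X_m\subseteq\N=\{0,1,\ldots\}$, each of one of the forms
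$$\mbox{(A)}\quad 0\in X_i\qquad\qquad\mbox{(B)}\quad X_i\supseteq 1+\bigcap_{t=1}^{r}(X_{i_t}+X_{j_t}),\quad r\geq 1,$$
where addition is elementwise. From now on $X_1,\ldots,X_m$ denote the least solution. The set of \emph{bad} numbers of the system is
$$\B=\{n+1: n\in\N\setminus X_1\}.$$
A set is \emph{thick} if it contains arbitrarily long intervals.

\begin{lemma}\label{source}
From a deterministic Turing machine $M$ one can compute a system such that:
\begin{itemize}
\item[(i)] $\B$ is empty if and only if $M$ accepts no word;
\item[(ii)] $\B$ is finite if $M$ accepts finitely many words, and is thick otherwise.
\end{itemize}
\end{lemma}

This is a consequence of [JO10], and we derive it in Appendix B. Accepting some word is an r.e.-complete property of $M$, and accepting infinitely many words is $\Pi^0_2$-complete [R67]. We fix $M$ and its system.

\subsection{Encoding the system as a Datalog program}

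We use two binary relations: $S$, which plays the role of successor, and $F$, which stores all the sets $X_i$. We write $S^j(u,v)$ for an $S$-path of length $j$ from $u$ to $v$. In every abbreviation the auxiliary variables are fresh at each use, and the abbreviation \emph{holds} if it is true for some values of them.

Put $k=2m+3$ and $X_0=\N$. For $0\leq i\leq m$ let $A_i(x,z)$ abbreviate
$$F(x,z),\;S(z,z'),\;F(x,z'),\;S^{2i+1}(z,z''),\;F(x,z'').$$
It is meant to say that the distance from $x$ to $z$ is $kn$ for some $n\in X_i$. For a parameter $g\in\{0,1\}$, the program $\G_g$ has the following rules:\medskip

\noindent(d0) $S(x,v)\Rightarrow F(x,x)$ \ and \ $S(x,v)\Rightarrow F(x,v)$;\smallskip

\noindent(d1) $A_g(x,z),\,S^{k+j}(z,v)\Rightarrow F(x,v)$ \hfill for $j=0,1$;\smallskip

\noindent(d2) $S^{2i+1}(x,v)\Rightarrow F(x,v)$ \hfill for each condition (A);\smallskip

\noindent(d3) $A_0(x,z),\,\bigwedge_{t=1}^r\big(A_{i_t}(x,y_t),A_{j_t}(y_t,z)\big),\,S^{k+2i+1}(z,v)\Rightarrow F(x,v)$

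\hfill for each condition (B).\medskip

Theorem \ref{t1} uses $g=0$, and Theorem \ref{t2} uses $g=1$. Define
\begin{align*}
W&=\{n\in\N:\mbox{every natural number below $n$ is in }X_g\},\\
\Delta&=\{kn,\,kn+1:n\in W\}\cup\{kn+2i+1:1\leq i\leq m,\ n\in X_i\}.
\end{align*}
An assignment $\nu$ of integers to variables is \emph{correct} for a conjunction if $\nu(v)-\nu(u)=1$ for each of its atoms $S(u,v)$, and $\nu(v)-\nu(u)\in\Delta$ for each of its atoms $F(u,v)$.

\begin{lemma}\label{sound}
(i) If $\nu$ is correct for $A_i(x,z)$, then $\nu(z)-\nu(x)=kn$ for some $n\in W\cap X_i$.

\noindent(ii) If $\nu$ is correct for the body of a rule of $\G_g$, then it is correct for its head.
\end{lemma}

\begin{proof}
(i) Let $d=\nu(z)-\nu(x)$. The residues of $\Delta$ modulo $k$ lie in $\{0,1,3,5,\ldots,k-2\}$. Since both $d$ and $d+1$ are in $\Delta$, we have $d=kn$, and so $n\in W$. Then $d+2i+1\in\Delta$ gives $n\in X_i$.

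(ii) This is immediate for (d0) and (d2). In the other rules $\nu(z)-\nu(x)=kn$, by (i). In (d1) we have $n\in W\cap X_g$, so $n+1\in W$. In (d3) we have $n\in X_{i_t}+X_{j_t}$ for every $t$, so $n+1\in X_i$.\qed
\end{proof}

\begin{lemma}\label{complete}
Suppose that $X_g=\N$, and let $v_0,\ldots,v_\ell$ be an $S$-path, possibly with repetitions. Then $\G_g$ can derive all the atoms $F(v_a,v_b)$ with $a<\ell$, $b\leq\ell$ and $b-a\in\Delta$, using only elements of the path and adding no other atoms.
\end{lemma}

\begin{proof}
We use induction on $b-a$. If $b-a<k$, apply (d0) or (d2). Otherwise write $b-a=k(n+1)+j$ with $0\leq j<k$, and take $x=v_a$ and $z=v_{a+kn}$. As $W=\N$, the induction hypothesis gives $A_i(v_c,v_{c+kn'})$ whenever $n'\in X_i$ and $a\leq c\leq c+kn'\leq a+kn$.

If $j\leq 1$, apply (d1). Otherwise $j=2i+1$ and $n+1\in X_i$, with $i\geq 1$. In the least solution this is justified by some condition (B). So for every $t$ we have $n=n_t+n_t'$ with $n_t\in X_{i_t}$ and $n_t'\in X_{j_t}$. Apply (d3) with $y_t=v_{a+kn_t}$.\qed
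\end{proof}

\subsection{The program $\T_M$}

The only relation of $\T_M$ is $R$. We use four abbreviations:
\begin{itemize}
\item $L(c)$ is $R(c,c,c)$, read ``$c$ is a colour'';
\item $P(z,x)$ is $R(x,c,z),L(c)$, read ``$z$ has parent $x$'';
\item $S(p,q)$ is $R(o,y,p),R(o,y',q),P(y,y')$;
\item $F(p,q)$ is $R(p,q,w),L(w)$.
\end{itemize}
As before, $P^j$ denotes a $P$-path of length $j$. Think of $p$ in $R(x,y,p)$ as a private copy, owned by $x$, of an ancestor $y$ of $x$. Then $S$ links the copies of consecutive ancestors. A copy of a colour is the same thing as a child of $x$.

The first group of rules runs $\G_0$ on the copies. For each rule $\Phi\Rightarrow F(p,q)$ of $\G_0$ we take, with the abbreviations in $\Phi$ expanded and with $o,u,u',w$ fresh:\smallskip

\noindent(d) $\Phi,\,R(o,u,p),\,R(o,u',q),\,L(w)\Rightarrow R(p,q,w)$.\smallskip

\noindent The two extra $R$-atoms require $p$ and $q$ to have a common owner. Next comes the flooding rule:\smallskip

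\noindent(f) $P(x,x'),\,L(c)\Rightarrow R(x,c,c)$.\smallskip

Copies are made in blocks of $k$, beginning with the $(k-1)$-st ancestor of $x$. For each $0\leq j<k$ let $\Theta_j$ be the conjunction
$$P^{k-1}(x,y^\circ),\;R(x,y^\circ,p^\circ),\;R(x,y,p),\;P^{k+j}(y,y'),\;P(y',y''),$$
whose displayed variables are shared with the rest of the rule. We take:\smallskip

\noindent(e0) $P^{k-1+j}(x,y'),\,P(y',y'')\Rightarrow\exists q\;R(x,y',q)$;\smallskip

\noindent(e1) $\Theta_j,\,A_1(p^\circ,p)\Rightarrow\exists q\;R(x,y',q)$;\smallskip

\noindent(e2) $\Theta_j,\,A_0(p^\circ,p),\,R(u,c,y),\,R(x,c,c)\Rightarrow\exists q\;R(x,y',q)$.\medskip

Rule (e0) builds block $0$. In the other two rules $p^\circ$ is the first copy of block $0$, and $p$ is the first copy of some block $n$. Rule (e1) builds block $n+1$ for free if $n\in X_1$. Rule (e2) builds it for any $n$, but only after $x$ has flooded the colour of the ancestor $y$. To have a child, $x$ must continue in this way until it reaches a colour, and colours exist only in the database.

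\begin{lemma}\label{main}
If $\B$ is thick, then $\T_M$ has no infinite derivation from any database. If $\B$ is finite, then it has one from a database with $|\B|+2$ elements.
\end{lemma}

The proof is in Appendix A. By Lemmas \ref{source} and \ref{main}, Standard Chase for $\T_M$ terminates on all instances if and only if $M$ accepts infinitely many words. This gives Theorem \ref{t1}.

\section{Proof of Theorem \ref{t2}}\label{s2}

Let $D_\Sigma$ be the database consisting of one well of positivity $x_0$. We use two known facts. First, Oblivious Chase terminates on all instances if and only if it terminates on $D_\Sigma$, and likewise for Semi-Oblivious Chase ([M09, Theorem 2], [GM14, Section 3.1]). Second, all--instances termination of Oblivious Chase implies that of Semi-Oblivious Chase, which implies that of Standard Chase (see [GO13]).

\subsection{Two binary relations}

Let $\Sigma=\{S,F\}$, where $S$ and $F$ are now genuine relations. The program $\T^b_M$ is $\G_1$ together with the rule:\smallskip

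\noindent(e) $F(x,y),\,S(y,y)\Rightarrow\exists z\;S(z,x)$.\smallskip

In view of Lemma \ref{source}(i), the next lemma gives r.e.-hardness for all three variants at once.

\begin{lemma}\label{binary}
If $\B=\emptyset$, then $\T^b_M$ has an infinite derivation. If $\B\neq\emptyset$, then its Oblivious Chase on $D_\Sigma$ terminates.
\end{lemma}

\begin{proof}
Suppose $\B=\emptyset$, so that $X_1=\N$. Start from $D_\Sigma\cup\{S(x_1,x_0)\}$. Let $x_t$ be the newest element. Lemma \ref{complete}, applied to a long enough path $x_t,\ldots,x_1,x_0,x_0,\ldots,x_0$, gives $F(x_t,x_0)$. Since $x_t$ has no $S$-predecessor, (e) can create $x_{t+1}$. This can be repeated forever.

Now suppose $\B\neq\emptyset$, and consider Oblivious Chase on $D_\Sigma$. The only $S$-loop is at $x_0$, so (e) is applied at most once to each $x$. The elements thus form a sequence $x_0,x_1,\ldots$, and the $S$-atoms are $S(x_0,x_0)$ and $S(x_{a+1},x_a)$. Call $a$ the \emph{index} of $x_a$.\smallskip

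\noindent\emph{Claim 1. If $F(x_a,x_b)$ holds and $b>0$, then $a-b\in\Delta$.}

We use induction on the chase. The head $F(x,x)$ is fine, as $0\in\Delta$. For the other rules we check that, if $v$ has a positive index, then all variables do. In (d0) and (d2) the body is a path to $v$. In (d1) and (d3) the index of $z$ exceeds $k$. The body contains $F(x,z)$ and all the $F(y_t,z)$, so by the induction hypothesis the indices of $x$ and of the $y_t$ also exceed $k$. Every other variable is on the path from $z$ to $v$, or is fewer than $k$ steps after $z$ or some $y_t$. So all indices are positive. Their negatives therefore form a correct assignment for the body, and Lemma \ref{sound}(ii) applies.\smallskip

Let $n_0$ be the least number outside $X_1$. Then $W=\{0,\ldots,n_0\}$. Put $K=k(n_0+2)$.\smallskip

\noindent\emph{Claim 2. If $F(x_a,x_0)$ holds, then $a\leq K$.}

Take the first counterexample. Since $a>k$, it comes from (d1) or (d3), so the body contains $A_1(x,z)$ or $A_0(x,z)$. By minimality $z,z',z''$ have positive indices, and hence so do all variables of this conjunction. By Claim 1 and Lemma \ref{sound}(i), the index of $z$ is at least $a-kn_0>2k$. But $v$ is fewer than $2k$ steps after $z$, so $v\neq x_0$, a contradiction.\smallskip

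Thus (e) is never applied to $x_{K+1}$, and the chase is finite.\qed
\end{proof}

\subsection{One ternary relation}

In each rule of $\T^b_M$ replace $S(u,v)$ by $R(u,u,v)$ and $F(u,v)$ by $R(u,w,v)$, where $w$ is one new variable, and add $R(w,w,w)$ to the body. Translate instances in the same way, with $x_0$ for $w$.

In every instance $I$ met in the proof of Lemma \ref{binary}, the atoms with first argument $x_0$ are exactly $S(x_0,x_0)$ and $F(x_0,x_0)$, and there is no other $S$-loop. (For $F$ use Lemma \ref{complete} and Claim 1.) So the translation of $I$ contains $R(u,u,v)$ exactly when $S(u,v)\in I$, contains $R(u,x_0,v)$ exactly when $F(u,v)\in I$, and contains $R(w,w,w)$ only for $w=x_0$. Hence matches of bodies, and of heads, correspond one to one, and Lemma \ref{binary} holds for the translated program. Higher arities are handled by repeating the last argument. This proves Theorem \ref{t2}.

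\section{Proof of Theorem \ref{t3}}\label{s3}

Assume that all arities are at most two. Then an existential rule passes at most one element from its body to its head. This lets us adapt the collapsing argument of [M09]: we collapse everything except one tree of nulls.

\begin{lemma}\label{critical}
Suppose $\T$ has an infinite derivation from some database. Then, for some binary $Q\in\Sigma$, it has one from $D_\Sigma\cup\{Q(x_0,x_1)\}$ or from $D_\Sigma\cup\{Q(x_1,x_0)\}$, in which every null is a descendant of $x_1$.
\end{lemma}

Here a null $z$ is a \emph{child} of an older element $x$ if it was created in an atom $Q'(x,z)$ or $Q'(z,x)$.

\begin{proof}
Let $I_0,I_1,\ldots$ be an infinite derivation. Each step adds an atom, so there are infinitely many nulls. An existential rule whose head shares no variable with its body is applied at most once. Each of the other existential rules gives every element at most one child. So the elements form finitely many finitely branching trees, and there is an infinite branch.

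Choose a null $x_1$ on this branch, created after all applications of rules of the first kind. Let $I_s$ be the first instance containing $x_1$. There $x_1$ occurs in just one atom, which joins it to its parent. Let $h$ fix $x_1$ and its descendants, and send all other elements to a new element $x_0$. For $t\geq s$ put $J_t=D_\Sigma\cup h(I_t)$. Then $J_s$ is one of the databases in the statement. Consider the step from $I_t$ to $I_{t+1}$.
\begin{itemize}
\item If it is a Datalog step, then either $J_{t+1}=J_t$, or its image is a legal step from $J_t$ to $J_{t+1}$.
\item If it creates a child of an element sent to $x_0$, then the image of the new atom is in $D_\Sigma$, and $J_{t+1}=J_t$.
\item If it creates a child of an element $x$ fixed by $h$, then its image is a legal step. Indeed $h^{-1}(x)=\{x\}$, so an atom $Q'(x,\cdot)$ or $Q'(\cdot,x)$ satisfying the head in $J_t$ would come from an atom satisfying it in $I_t$.
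\end{itemize}
The third case occurs infinitely often. Dropping repetitions from $J_s,J_{s+1},\ldots$ gives the required derivation.\qed
\end{proof}

Only finitely many databases need to be checked, so by Lemma \ref{koenig} the problem is r.e. If there is no binary relation, then Lemma \ref{critical} shows that every program terminates. The remaining case is covered by the next lemma, proved in Appendix C.

\begin{lemma}\label{one}
If $\Sigma$ consists of one binary relation and of unary relations, then all--instances termination of Standard Chase is decidable for programs over $\Sigma$.
\end{lemma}

\section{References}

{\small\setlength{\parindent}{0pt}

[B60] J. R. Büchi, \emph{Weak second-order arithmetic and finite automata}; Z. Math. Logik Grundlagen Math. 6 (1960), 66--92.

[BB74] B. S. Baker, R. V. Book, \emph{Reversal-bounded multipushdown machines}; J. Comput. Syst. Sci. 8 (1974), 315--332.

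[BFO20] B. Bednarczyk, R. Ferens, P. Ostropolski-Nalewaja, \emph{All-instances oblivious chase termination is undecidable for single-head binary TGDs}; IJCAI 2020, 1719--1725.

[CGLT25] D. Carral, L. Gerlach, L. Larroque, M. Thomazo, \emph{Restricted chase termination: you want more than fairness}; Proc. ACM Manag. Data 3(2), Article 109, 2025.

[CLMT22] D. Carral, L. Larroque, M.-L. Mugnier, M. Thomazo, \emph{Normalisations of existential rules: not so innocuous!}; KR 2022, arXiv:2206.03124.

[FKMP05] R. Fagin, P. G. Kolaitis, R. J. Miller, L. Popa, \emph{Data exchange: semantics and query answering}; Theor. Comput. Sci. 336 (2005), 89--124.

[GM14] T. Gogacz, J. Marcinkowski, \emph{All--instances termination of chase is undecidable}; ICALP 2014. Section numbers refer to the arXiv version.

[GMP20] T. Gogacz, J. Marcinkowski, A. Pieris, \emph{All-instances restricted chase termination}; PODS 2020, arXiv:1901.03897.

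[GMSV93] H. Gaifman, H. Mairson, Y. Sagiv, M. Y. Vardi, \emph{Undecidable optimization problems for database logic programs}; J. ACM 40 (1993), 683--713.

[GO13] G. Grahne, A. Onet, \emph{Anatomy of the chase}; arXiv:1303.6682.

[JO10] A. Jeż, A. Okhotin, \emph{Conjunctive grammars over a unary alphabet: undecidability and unbounded growth}; Theory Comput. Syst. 46 (2010), 27--58.

[JO11] A. Jeż, A. Okhotin, \emph{One-nonterminal conjunctive grammars over a unary alphabet}; Theory Comput. Syst. 49 (2011), 319--342.

[KMR19] M. Krötzsch, M. Marx, S. Rudolph, \emph{The power of the terminating chase}; ICDT 2019.

[LM26] L. Larroque, Q. Manière, \emph{Will my favorite chases terminate if evaluating conjunctive queries does? One does not simply decide this}; arXiv:2605.12349.

[M09] B. Marnette, \emph{Generalized schema-mappings: from termination to tractability}; PODS 2009.

[MMS79] D. Maier, A. O. Mendelzon, Y. Sagiv, \emph{Testing implications of data dependencies}; ACM Trans. Database Syst. 4 (1979), 455--469.

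[O01] A. Okhotin, \emph{Conjunctive grammars}; J. Autom. Lang. Comb. 6 (2001), 519--535.

[O04] A. Okhotin, \emph{On the equivalence of linear conjunctive grammars and trellis automata}; RAIRO Theor. Inform. Appl. 38 (2004), 69--88.

[R67] H. Rogers, \emph{Theory of Recursive Functions and Effective Computability}; McGraw-Hill, 1967.

}

\section{Appendix A. Proof of Lemma \ref{main}}

\subsection{Termination when $\B$ is thick}

Fix a derivation of $\T_M$ from an arbitrary database $D$.

An atom added by a Datalog rule has a colour as its third argument. An atom added by an existential rule has a new null there, and nowhere else. So no new atom $R(c,c,c)$ is ever added: the set of colours never changes, and all colours are elements of $D$.

It follows that a null $q$ is the third argument of exactly one atom $R(x,y,q)$, namely the one in which it was created. No atom $R(x,y,\cdot)$ was present before that step. So $x$ and $y$ also determine $q$, and we write $q=\langle x,y\rangle$.

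If $y$ is a colour, we call the null $\langle x,y\rangle$ a \emph{node}, with \emph{parent} $x$ and \emph{colour} $y$. For a null $z$, the abbreviation $P(z,x)$ holds if and only if $z$ is a node with parent $x$. The parent of a node is its first \emph{ancestor}. If the parent is again a node, then its parent is the second ancestor, and so on.

\begin{lemma}\label{copies}
If a node $y$ is an ancestor of a node $x$, and $R(x,y,q)$ holds, then $q$ is the null $\langle x,y\rangle$.
\end{lemma}

\begin{proof}
The atom contains nulls, so it is not in $D$. It was not added by (f), because $y$ is not a colour. If it was added by (d), then the two extra atoms of that rule would give $x$ and $y$ the same parent. This is impossible: the parent of $y$ is older than $y$, and the parent of $x$ is not. So the atom was added by an existential rule.\qed
\end{proof}

The next lemma says that tolls cannot be avoided, whatever $D$ contains.

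\begin{lemma}\label{toll}
Let $d\in\B$, and let $z$ be a node whose first $k(d+2)$ ancestors are nodes. Then $z$ and its $kd$-th ancestor have different colours.
\end{lemma}

\begin{proof}
Let $x$ be the parent of $z$. For $0\leq i<k(d+1)$ let $y_i$ be the $(k-1+i)$-th ancestor of $x$, that is, the $(k+i)$-th ancestor of $z$. These are distinct nodes. Write $p_i$ for $\langle x,y_i\rangle$, if and when this null exists.

Let $\tau$ be the first step that creates a null $\langle x,y'\rangle$ with $y'\notin\{y_0,\ldots,y_{kd-1}\}$. The creation of $z$ is such a step. So $\tau$ exists, and $z$ is created at $\tau$ or later. Before $\tau$, a null $p_i$ can exist only for $i<kd$. We claim that every instance before step $\tau$ satisfies:
\begin{itemize}
\item[(a)] if $S(p_i,q)$ holds, then $q=p_{i+1}$;
\item[(b)] if $F(p_i,q)$ holds, then $q=p_{i'}$ for some $i'$ with $i'-i\in\Delta$.
\end{itemize}

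For (a), the atom $R(o,y,p_i)$ forces $o=x$ and $y=y_i$. Then $P(y,y')$ forces $y'=y_{i+1}$, and Lemma \ref{copies} gives $q=p_{i+1}$.

We prove (b) by induction on the derivation. Consider an atom $R(p_i,q,w)$ in which $w$ is a colour. It is not in $D$, and it was not added by an existential rule. It was not added by (f) either, as $p_i$ is a null which is not a node. So it comes, through (d), from a rule of $\G_0$ whose first head variable has the value $p_i$.

In each rule of $\G_0$, every variable can be reached from the first head variable by following $S$- and $F$-atoms of the body forwards. By (a) and the induction hypothesis, all these variables therefore have values of the form $p_{i'}$, and the subscripts form a correct assignment for the body. Lemma \ref{sound}(ii) now gives (b).\smallskip

Consider step $\tau$ itself. Rule (e0) would give $y'=y_j$ with $j<k\leq kd$, so the rule used is (e1) or (e2). In $\Theta_j$ we must have $y^\circ=y_0$, and then $p^\circ=p_0$ by Lemma \ref{copies}. The body also contains $A_1(p^\circ,p)$ or $A_0(p^\circ,p)$. By (a), (b) and Lemma \ref{sound}(i), we get $p=p_{kn}$ for some $n<d$, and $n\in X_1$ if the rule is (e1). Hence $y=y_{kn}$ and $y'=y_{k(n+1)+j}$. The choice of $\tau$ forces $n=d-1$.

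Since $d\in\B$, we have $n\notin X_1$, so the rule is (e2). Its atom $R(u,c,y)$ makes $c$ the colour of $y_{k(d-1)}$, which is the $kd$-th ancestor of $z$. Its atom $R(x,c,c)$ is present before step $\tau$. So $\langle x,c\rangle$ cannot be created at $\tau$ or later, and the colour of $z$ is not $c$.\qed
\end{proof}

Now let $\B$ be thick, and suppose that the derivation is infinite. Then it creates infinitely many nulls. The body of every existential rule contains $P(x,\cdot)$ and $P(y',\cdot)$, so each component of a null $\langle x,y'\rangle$ is a node or an element of $D$. Hence there are infinitely many nodes, and they form trees rooted in $D$. Each element is the parent of at most one node of each colour. By K\"onig's Lemma there are nodes $z_1,z_2,\ldots$, each the parent of the next.

Let $\gamma(s)$ be the colour of $z_{ks}$. By Lemma \ref{toll},
$$\gamma(s+d)\neq\gamma(s)\qquad\mbox{for all $s\geq 3$ and $d\in\B$.}$$
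We finish with the usual construction of a difference set inside a thick set. Put $s_1=3$. Given $s_1<\dots<s_j$, choose $u$ with $\{u,\ldots,u+s_j\}\subseteq\B$ and put $s_{j+1}=u+s_j$. Then $s_{j+1}-s_i\in\B$ for all $i\leq j$. So the colours $\gamma(s_1),\gamma(s_2),\ldots$ are pairwise distinct. They all belong to the finite database $D$, which is a contradiction.

\subsection{An infinite derivation when $\B$ is finite}

Take a set $C$ of $|\B|+1$ elements and one further element $x_1$. Put
$$D=\{R(c,c,c),\;R(c,c,x_1):c\in C\}.$$
Then $C$ is the set of colours, and $P(x_1,c)$ and $P(c,c)$ hold for all $c\in C$. Fix any member of $C$ and call it the colour of $x_1$.

We proceed in stages. At the start of stage $t\geq 1$ we have $x_1$ and nodes $x_2,\ldots,x_t$, each element being the parent of the next. Moreover, $x_t$ is not the first argument of any atom.

Put $\ell=\max(0,t-k+1)$, and $y_i=x_{t-k+1-i}$ for $0\leq i<\ell$. Let $C'$ be the set of colours of those $y_{kn}$ for which $kn<\ell$ and $n\notin X_1$. Since $|C'|\leq|\B|$, we can choose $y_\ell\in C\setminus C'$. Now $y_0,\ldots,y_\ell$ is a $P$-path of distinct elements, and $P(y_\ell,y_\ell)$ holds. Also $P^{k-1}(x_t,y_0)$ holds; when $\ell=0$, pad the path with the loop at $y_0$.

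We create $p_i=\langle x_t,y_i\rangle$ for $i=0,\ldots,\ell$, in this order. For $i<k$ we use (e0). Let $i=k(n+1)+j$, with $0\leq j<k$. The nulls $p_0,\ldots,p_{i-1}$ form an $S$-path and have the common owner $x_t$. Also $i-1\geq kn+3$, since $k\geq 5$. By Lemma \ref{complete}, rules (d) can establish $A_0(p_0,p_{kn})$, and also $A_1(p_0,p_{kn})$ if $n\in X_1$.
\begin{itemize}
\item If $n\in X_1$, we use (e1).
\item Otherwise let $c\in C'$ be the colour of $y_{kn}$. We derive $R(x_t,c,c)$ by (f), and use (e2).
\end{itemize}
Datalog steps whose conclusion is already present are skipped.

Each of these existential steps is legal. When $p_i$ is about to be created, every atom with first argument $x_t$ has its second argument in $\{y_0,\ldots,y_{i-1}\}\cup C'$, and $y_i$ is not in this set.

The last null $p_\ell$ is a node with parent $x_t$, and it is not the first argument of any atom. We call it $x_{t+1}$ and begin the next stage. This completes the proof of Lemma \ref{main}.\qed

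\section{Appendix B. Proof of Lemma \ref{source}}

A conjunctive grammar has rules $N\to\alpha_1\&\cdots\&\alpha_r$, meaning that $N$ generates every word generated by all the $\alpha_t$. We use four published facts. All the constructions in them are effective, and trellis automata will be used only through (2) and (3).

\begin{enumerate}
\item[(1)] The accepting computations of a deterministic Turing machine can be coded by words over an alphabet $\Gamma$, one for each accepted input, so that the set $V\subseteq\Gamma^+$ of codes is the intersection of two linear context-free languages $V_1,V_2\subseteq\Gamma^*$ ([BB74], see also [JO10]).
\item[(2)] Trellis automata recognise all linear context-free languages of nonempty words. Their languages are closed under intersection, and under complement relative to the nonempty words [O04].
\item[(3)] Suppose a trellis automaton over the digits $\{0,\ldots,b-1\}$, where $b\geq 2$, accepts no word beginning with $0$. Then some conjunctive grammar generates exactly those words $a^n$ for which the base-$b$ notation of $n$ is accepted [JO10].
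\item[(4)] A conjunctive grammar that does not generate the empty word is equivalent to one whose rules have the forms $N\to a$ and $N\to N_{i_1}N_{j_1}\&\cdots\&N_{i_r}N_{j_r}$ [O01].
\end{enumerate}

Apply (1) to $M$. Let $b=|\Gamma|+2$, and let $Z$ be the set of base-$b$ digits. Identify the nonzero digits with $\Gamma\cup\{\#\}$, where $\#\notin\Gamma$. The language
$$U=\{u\#v:u\in V,\ v\in Z^*,\ |v|=|u|\}$$
is the intersection of three linear context-free languages: $V_1\#Z^*$, $V_2\#Z^*$ and $\{u\#v:u\in\Gamma^+,\ v\in Z^*,\ |v|=|u|\}$. By (2), a trellis automaton recognises the words that begin with a nonzero digit and are not in $U$. Apply (3) and then (4) to this automaton. We obtain a grammar with nonterminals $N_1,\ldots,N_m$, where $N_1$ is the start symbol.

Put $X_i=\{n:N_i\mbox{ generates }a^{n+1}\}$. After this shift by one, the two kinds of rules in (4) become conditions (A) and (B), and the $X_i$ are their least solution. The set $\B$ consists of the numbers whose notation is in $U$. So it is a union of intervals, one of length $b^{|u|}$ for each $u\in V$. It is empty exactly when $V$ is empty. It is finite when $V$ is finite, and thick when $V$ is infinite.\qed

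\section{Appendix C. Proof of Lemma \ref{one}}

Let $E$ be the binary relation, and let $\T$ be a program. For $n\geq 1$ put
$$D_n=D_\Sigma\cup\{E(x_i,x_{i+1}):0\leq i<n\}.$$
Call an application of a Datalog rule \emph{$n$-permitted} if its conclusion is not of the form $E(x_n,\cdot)$. Let $H_n$ be the closure of $D_n$ under $n$-permitted applications. Thus no edge of $H_n$ leaves $x_n$, and $H_n\subseteq H_{n+1}$. Call $n$ \emph{fertile} if some rule with head $\exists z\,E(x,z)$ has its body satisfied in $H_n$ with $x=x_n$.

\begin{lemma}\label{fertile}
$\T$ has an infinite derivation if and only if all $n\geq 1$ are fertile for $\T$, or all $n\geq 1$ are fertile for the program obtained by reversing every $E$-atom of $\T$.
\end{lemma}

\begin{proof}
If all $n$ are fertile, start from $D_1$ and alternately complete $H_n$ and create $x_{n+1}$. Reversing all edges does not affect termination.

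Conversely, take the derivation from Lemma \ref{critical}. Up to reversal it starts from $D_1$. An element with an incoming edge can get a child only through a head $\exists z\,E(x,z)$, and only once. That child again has an incoming edge. So the nulls form a path $x_2,x_3,\ldots$. Just before $x_{n+1}$ is created, no edge leaves $x_n$. All Datalog steps so far were therefore $n$-permitted, and the current instance is contained in $H_n$. Hence $n$ is fertile.\qed
\end{proof}

It remains to decide whether all $n$ are fertile.

\begin{lemma}\label{walk}
If $u_0,\ldots,u_n$ is an $E$-walk in $H_r$ with $u_0=x_0$, then $x_i\mapsto u_i$ is a homomorphism from $H_n$ to $H_r$.
\end{lemma}

\begin{proof}
The map sends $D_n$ into $H_r$. For $i<n$ an edge leaves $u_i$, so $u_i\neq x_r$. Hence the image of an $n$-permitted application is $r$-permitted, and the claim follows by induction on the closure.\qed
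\end{proof}

Call an edge $E(x_i,x_j)$ \emph{tame} if $j\leq 1$ or $|i-j|\leq 1$. Call it a \emph{shortcut} if $j\geq i+2$.

\begin{lemma}\label{pump}
If $n$ is fertile and some edge of $H_n$ is not tame, then every $r\geq n$ is fertile.
\end{lemma}

\begin{proof}
We first find a shortcut in $H_n$. If the given edge $E(x_i,x_j)$ is not one, then $j\geq 2$ and $d=i-j\geq 2$. For $t\leq i$, consider the walk of length $n$ that stays at $x_0$ for $i-t$ steps and then follows the path. By Lemma \ref{walk}, $H_n$ contains $E(x_t,x_{\max(0,t-d)})$. Next consider the walk that follows the path to $x_j$ and from then on uses these backward edges. It has $u_j=x_j$ and $u_i=x_{\max(0,j-d^2)}$. By Lemma \ref{walk} again, $H_n$ contains $E(u_i,u_j)$, and this is a shortcut.

Now let $r\geq n$ be fertile. Using the shortcut, and waiting at $x_0$ if necessary, we get a walk of length exactly $r$ from $x_0$ to $x_{r+1}$ in $H_{r+1}$. It yields a homomorphism from $H_r$ to $H_{r+1}$ that sends $x_r$ to $x_{r+1}$. So $r+1$ is fertile.\qed
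\end{proof}

Let $H'_n$ be the closure of $D_n$ under those $n$-permitted applications whose conclusion is a unary atom or a tame edge. Call $n$ \emph{wild} if some $n$-permitted application in $H'_n$ gives an edge that is not tame. If $n$ is wild, then $H_n$ contains such an edge. Otherwise $H_n=H'_n$.

A structure on $x_0,\ldots,x_n$ with only tame edges can be described by a fixed number of subsets of $\{0,\ldots,n\}$. We need one for each unary relation, and five for the edges from $x_i$ to $x_0$, $x_1$, $x_{i-1}$, $x_i$ and $x_{i+1}$. A first-order formula over the order on $\{0,\ldots,n\}$ can say that the structure described contains $D_n$ and is closed under the applications defining $H'_n$. An atom belongs to $H'_n$ exactly when it belongs to all such structures. So the following properties of $n$ are expressible in monadic second-order logic over finite linear orders:
\begin{itemize}
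\item[(i)] $n$ is wild;
\item[(ii)] some rule with head $\exists z\,E(x,z)$ has its body satisfied in $H'_n$ with $x=x_n$.
\end{itemize}
Sentences of this logic can be effectively translated into finite automata [B60]. We can thus decide whether a wild $n$ exists, and find one if it does.

If some $n$ is wild, compute $H_1,\ldots,H_n$. By Lemma \ref{pump}, all numbers are fertile if and only if $1,\ldots,n$ are. If no $n$ is wild, then fertility is property (ii), and its automaton tells us whether it holds for every $n\geq 1$. Together with Lemma \ref{fertile}, this proves Lemma \ref{one} and Theorem \ref{t3}.\qed

\end{document}
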